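# On the Universality of Graph Neural Networks on Translation-Invariant Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Graph Neural Networks (SGNNs) process a graph once for each node identifier and average the results. Their large-graph limits, called c-SGNNs, are known to be universal on a few families of random graphs. We consider kernels that are invariant under translation. On finite abelian groups such kernels defeat SGNNs, the standard example being the rook's graph and the Shrikhande graph on the discrete torus $\mathbb Z_4^2$. We ask whether a continuous torus carries a similar pair, and show that it does not when the kernel operator is injective and the latent density is positive. In every dimension, c-SGNNs then determine the dimension, the kernel and the density simultaneously, up to an affine change of variables. No radiality, monotonicity or absence of symmetry is assumed. Universality follows in both the permutation-invariant and the permutation-equivariant case. The result becomes false if the density may vanish on an open set. The proof combines an estimate on Laurent polynomials with $0/1$ coefficients and a rigidity property of conditional expectations that preserve trigonometric polynomials.

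## 1 Introduction

The approximation power of Graph Neural Networks (GNNs) depends on which inputs they can tell apart. Message-passing networks are bounded by the Weisfeiler-Lehman (WL) test [21], so they return a constant signal on a regular graph. One remedy is to mark a node, run a GNN, and average over the choice of the mark [19]. Following Keriven, Bietti and Vaiter [9], we call these architectures Structural GNNs (SGNNs).

On large latent position random graphs, GNNs and SGNNs converge to continuous models, called c-GNNs and c-SGNNs [8, 9]. The role of regular graphs is then played by models with a constant degree function. It is shown in [9] that c-SGNNs overcome this obstruction on many block models, and that they are universal for certain additive and radial kernels.

The most natural source of constant degree functions is translation invariance: take $W(x,y)=w(x-y)$ and uniform latent variables on a compact abelian group. A c-GNN sees a single number of such a model, the mean of $w$. For finite groups, identifiers do not remove the difficulty. The $4\times4$ rook's graph and the Shrikhande graph [17] are non-isomorphic Cayley graphs of $\mathbb Z_4^2$ on which all invariant SGNNs agree, and even Cayley graphs of cyclic groups have unbounded WL dimension [20]. A continuous torus is a limit of such groups, and it carries kernels with arbitrarily intricate patterns. This suggests the following question.

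> *Is there a continuous Shrikhande graph? That is, are there two different translation-invariant models on tori that no c-SGNN can separate?*

**Contribution and outline.** We prove that there are none among models whose density is positive and whose kernel has no vanishing Fourier coefficient. After the preliminaries of Sec. 2, we show in Sec. 3 that the features computed at one point from one identifier determine the whole model and the position of both points, up to isomorphism. In Sec. 4 we deduce that invariant c-SGNNs are universal jointly in the kernel, the density and the latent dimension. We also show that the Shrikhande obstruction returns when the density may vanish. In Sec. 5 we prove that equivariant c-SGNNs approximate every continuous function that respects the symmetries of the model, and we transfer the results to graphs with random edges. Proofs are in the appendices.

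**Related work.** The invariant universality results of [9] fix either the distribution or the kernel, on a latent space that is finite or one-dimensional. Their equivariant result on spheres requires an injective radial profile and a density whose harmonic components separate points. The equivariant examples were extended to Bernoulli edges in [10] and are used again in [11]. On general graphons, message passing is characterized in [3, 6] and higher-order tests in [2]. Universality on general graphons is obtained with tensors of unbounded order [7]. For point clouds in $\mathbb R^d$ with known distances, the $(d-1)$-WL test is complete [5]. Here the kernel is unknown and need not reveal any distance, and one identifier suffices for all $d$.

The closest discrete result we know is that one individualized vertex suffices for *almost all* circulant graphs [18]. We make no such genericity assumption on the multiplicities in the spectrum. Schur rings over $\mathbb Z$ and $\mathbb Z^2$ are studied in [1, 4], but the algebra computed by a c-SGNN is a priori stable under only one convolution, so that theory does not apply directly.

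We borrow three ideas. Conditional expectations commuting with a graphon operator come from [6]. Using an averaging operator to prove finite generation is Hilbert's argument. It is applied to algebras stable under a Laplacian in [12, 13], and our last step is an analogue of [13, Thm. B] in which no Laplacian is available. Finally, we use the Ronkin function from the theory of amoebas [15].

## 2 Preliminaries

We write $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with $d\ge1$, $\tau$ for its uniform probability measure, and $e_k(x)=e^{i\langle k,x\rangle}$ for $k\in\mathbb Z^d$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on $\mathbb C^d$.

### 2.1 Random graph model

A **stationary model** is a pair $(w,p)$, where $w:\mathbb T^d\to[0,1]$ is even and continuous and $p$ is a probability density with respect to $\tau$. We set $W(x,y)=w(x-y)$ and $P=p\tau$. A graph with sparsity level $\alpha_n\in(0,1]$ and symmetric adjacency matrix $A$ is drawn as

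$$x_1,\dots,x_n\overset{iid}{\sim}P,\qquad a_{ij}\sim\alpha_n^{-1}\,\mathrm{Bernoulli}\big(\alpha_nW(x_i,x_j)\big).$$

We use two operators:

$$Kf=\int w(\cdot-z)f(z)\,d\tau(z),\qquad Tf=K(pf).$$

A network has access to $T$ only. We have $Ke_k=\hat w(k)e_k$, where $\hat w(k)$ is real and tends to $0$ as $|k|\to\infty$.

The model is **nondegenerate** if $p>0$ almost everywhere and $\hat w(k)\ne0$ for all $k$. The second condition says that $K$ is injective, and it is the analogue of the invertibility assumed for block models in [9]. It implies that the level sets of $\hat w$ are finite.

An **isomorphism** from $(w,p)$ to $(w',p')$ is a map $g(x)=Mx+b$ between tori of equal dimension, with $M\in GL_d(\mathbb Z)$, $w'\circ M=w$, and $p'\circ g=p$ almost everywhere. Isomorphic models generate the same random graphs. We write $\mathrm{Aut}(w,p)$ for the group of isomorphisms from a model to itself. For a nondegenerate model their linear parts form a finite group, since $M^\top$ permutes each level set of $\hat w$.

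### 2.2 Continuous GNNs and SGNNs

We use the architectures of [9]. Fix a Lipschitz, non-polynomial activation $\rho$ with $\rho(0)=0$. A c-GNN propagates functions on the latent space through layers

$$f^{(\ell+1)}_j=\rho\Big(\sum_i h^{(\ell)}_{ij}(T)f^{(\ell)}_i+b^{(\ell)}_j\Big),$$

where the $h_{ij}^{(\ell)}$ are polynomials. The equivariant version $\Phi_{W,P}$ applies a multi-layer perceptron (MLP) pointwise to the last layer. The invariant version $\bar\Phi_{W,P}$ applies an MLP to its $P$-average.

The identifier of a point $y$ is the function $\eta_y=w(\cdot-y)$ for **one-hop** filtering, or $\eta_y=T[w(\cdot-y)]$ for **two-hop** filtering. Equivariant and invariant c-SGNNs are

$$\Psi_{W,P}=\Phi'_{W,P}\Big(\int\Phi_{W,P}(\eta_y)\,dP(y)\Big),\qquad \bar\Psi_{W,P}=\bar\Phi'_{W,P}\Big(\int\Phi_{W,P}(\eta_y)\,dP(y)\Big).$$

Unless stated otherwise, our results hold for either choice of $\eta$. The finite networks $\Psi_A,\bar\Psi_A$ replace $T$ by $A/n$ and integrals by averages over the nodes. Their two-hop identifiers are the columns of $A^2/n$.

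## 3 What one identifier determines

A **feature** is a formal expression $t$ built from the symbols $1$ and $\eta$ by taking products and applying $T$. Substituting $\eta_y$ for $\eta$ gives a function $t_y$ with values in $[0,1]$. There are countably many features, and we collect them in the continuous map

$$\Theta(x,y)=\big(t_y(x)\big)_t\in[0,1]^{\mathbb N}.$$

The inner network of a c-SGNN can approximate any finite number of features (Lemma 4 in App. B). Our main result says that they lose no information.

**Theorem 1.** *Let $(w,p)$ and $(w',p')$ be nondegenerate stationary models on $\mathbb T^d$ and $\mathbb T^{d'}$, with feature maps $\Theta$ and $\Theta'$. Then $\Theta(x,y)=\Theta'(x',y')$ if and only if $d=d'$ and there is an isomorphism $g$ from $(w,p)$ to $(w',p')$ with $g(x)=x'$ and $g(y)=y'$.*

Even for uniform $P$, a filter cannot separate two frequencies in the same level set of $\hat w$. These level sets are essentially arbitrary: every partition of $\mathbb Z^d\setminus\{0\}$ into finite symmetric sets occurs for some smooth kernel. The proof, given in App. A, has three steps.

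**Removing the density.** Since $T(1/p)$ is constant and $T$ is injective, $p$ turns out to be a measurable function of the features. The closed algebra that the features generate is therefore stable under $K$. With the identifier placed at $0$, it contains the polynomial $u_L=\sum_{k\in L}e_k$ for every level set $L$ of $\hat w$.

**Counting dimensions.** Next we exclude that the features collapse some latent directions, as would happen if they were all functions of the distance to the identifier. This follows from a statement that does not involve graphs.

**Proposition 1.** *For every partition of $\mathbb Z^d$ into finite sets $L$, some $d$ of the polynomials $u_L$ are algebraically independent.*

**Rigidity.** The remaining ambiguity consists of finitely many local analytic maps. We show that their Jacobian determinants are constant, and then that their derivatives are constant. They are therefore affine, and they are isomorphisms of models.

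## 4 Approximation power: permutation-invariant case

### 4.1 Universality in the kernel and the density

We measure the distance between models on the same torus by $\|w-w'\|_\infty+\|p-p'\|_{L^1(\tau)}$, and take the disjoint union over all dimensions.

**Theorem 2.** *Two nondegenerate stationary models give the same output for every invariant c-SGNN if and only if they are isomorphic. On any compact set $\mathcal M$ of such models, invariant c-SGNNs are dense in the space of continuous functions $\mathcal M\to\mathbb R$ that are constant on isomorphism classes.*

For uniform latent variables, adding an identifier thus takes the network from knowing only $\hat w(0)$ to knowing the entire model.

### 4.2 The density must not vanish

**Proposition 2.** *There are kernels $w,w'$ on $\mathbb T^2$ with no vanishing Fourier coefficient, and a density $p$, with the following properties.*

- *The models $(w,p)$ and $(w',p)$ generate different distributions of graphs, but every invariant c-SGNN gives the same output on both.*
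- *For every $\varepsilon\in(0,1]$, some c-SGNN separates them once $p$ is replaced by $(1-\varepsilon)p+\varepsilon$.*

The two models are thickened copies of the rook's graph and the Shrikhande graph. An arbitrarily small proportion of uniformly placed nodes removes the obstruction.

### 4.3 Examples

**Gaussian and Matérn kernels.** After periodization and scaling into $[0,1]$, these kernels have positive Fourier coefficients for any covariance matrix. A linear change of variables covers every flat torus $\mathbb R^d/\Lambda$. For instance, consider heat kernels with uniform latent variables on Milnor's isospectral tori [14]. The two models have the same spectrum, hence the same cycle densities. The tori are not isometric, so Theorem 2 separates the models.

**$\varepsilon$-graphs.** With two-hop filtering, Theorem 1 and the separation statement of Theorem 2 also hold for measurable $w$, with equalities understood almost everywhere. Indeed, $y\mapsto w(\cdot-y)$ is continuous in $L^1(P)$ and $T$ maps $L^1(P)$ boundedly to continuous functions. Hence $\Theta$ remains continuous and the proofs are unchanged.

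This covers $w=1_{\varepsilon C}$ for any symmetric convex body $C$ and all but countably many small $\varepsilon$. For each $k$, the coefficient $\hat w(k)$ is an analytic function of $\varepsilon$ that is not identically zero.

## 5 Approximation power: permutation-equivariant case

### 5.1 Symmetry is the only obstruction

Now fix the model. Every equivariant c-SGNN is invariant under $\mathrm{Aut}(w,p)$, and there is no other constraint.

**Theorem 3.** *Let $(w,p)$ be a nondegenerate stationary model.*

- *The functions $\Psi_{W,P}$ are uniformly dense in the space of continuous $\mathrm{Aut}(w,p)$-invariant functions on $\mathbb T^d$.*
- *The functions $(x,y)\mapsto\Phi_{W,P}(\eta_y)(x)$ are uniformly dense in the space of continuous functions on $\mathbb T^d\times\mathbb T^d$ that are invariant under the diagonal action of $\mathrm{Aut}(w,p)$.*

The second statement concerns tasks on pairs of nodes. For example, the inner network approximates the latent geodesic distance for any flat metric preserved by $\mathrm{Aut}(w,p)$, even if $w$ oscillates. Such a metric always exists, because the linear parts form a finite group.

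### 5.2 Graphs with random edges

We use the following consequence of [9, Sec. 3]. Suppose that $w$ is Lipschitz and $\alpha_n\sqrt{n/\log n}\to\infty$. Then every fixed two-hop SGNN satisfies, in probability,

$$\bar\Psi_A\to\bar\Psi_{W,P},\qquad \frac1n\sum_i\big|(\Psi_A)_i-\Psi_{W,P}(x_i)\big|^2\to0.$$

Combining this with Theorems 2 and 3 gives the following.

**Corollary 1.** *Consider nondegenerate stationary models with Lipschitz kernels, in the sparsity regime above.*

- *Given finitely many non-isomorphic models, one two-hop SGNN identifies which of them generated the graph, with probability tending to $1$.*
- *Given a model, a continuous $\mathrm{Aut}(w,p)$-invariant function $f$ and $\varepsilon>0$, some two-hop SGNN satisfies $\frac1n\sum_i|(\Psi_A)_i-f(x_i)|^2\le\varepsilon$ with probability tending to $1$.*

## 6 Conclusion and outlooks

Translation-invariant graphs on finite groups are classical hard cases for GNNs with identifiers. On continuous tori, one identifier suffices for all nondegenerate models, whatever their dimension and symmetries.

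Several questions remain. Our results compare stationary models with one another, and do not show that such a model is separated from every other graphon. They give no bound on the size of the network. If $\hat w$ may vanish, part of the latent space can be invisible in the graph, and we do not know whether c-SGNNs still determine the distribution of the graph. Finally, the proof relies on the characters of the torus, so connected non-abelian groups would need a different argument.

## References

[1] N. Bastian, J. Brewer, A. Misseldine. On Schur rings over infinite groups. arXiv:1806.07010.

[2] J. Böker. Weisfeiler-Leman indistinguishability of graphons. arXiv:2112.09001.

[3] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

[4] G. Chen, J. He, Z. Wu. Schur rings over free abelian group of rank two. arXiv:2402.00383.

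[5] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.

[6] J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 42, 2022.

[7] D. Herbst, S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. *ICLR*, 2025.

[8] N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

[9] N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021. arXiv:2105.13099.

[10] N. Keriven, S. Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. *NeurIPS*, 2023.

[11] N. Keriven, Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.

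[12] S. Lin, R. Mendes, M. Radeschi. Manifold submetries from compact homogeneous spaces. arXiv:2512.16606.

[13] R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30, 2020.

[14] J. Milnor. Eigenvalues of the Laplace operator on certain manifolds. *Proc. Natl. Acad. Sci. USA*, 51, 1964.

[15] M. Passare, H. Rullgård. Amoebas, Monge-Ampère measures, and triangulations of the Newton polytope. *Duke Math. J.*, 121, 2004.

[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[17] S. S. Shrikhande. The uniqueness of the $L_2$ association scheme. *Ann. Math. Statist.*, 30, 1959.

[18] O. Verbitsky, M. Zhukovskii. Canonization of a random circulant graph by counting walks. arXiv:2310.05788.

[19] C. Vignac, A. Loukas, P. Frossard. Building powerful and equivariant graph neural networks with structural message-passing. *NeurIPS*, 2020.

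[20] Y. Wu, Q. Ren, I. Ponomarenko. A lower bound for the Weisfeiler-Leman dimension of circulant graphs. arXiv:2507.10116.

[21] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proof of Theorem 1

Isomorphisms preserve features by a change of variables. For the converse, translate both tori so that the identifiers are at $0$, and assume that $\Theta(x_*,0)=\Theta'(x_*',0)$.

We work on the disjoint union $X=X_1\sqcup X_2$ of $X_1=\mathbb T^d$ and $X_2=\mathbb T^{d'}$. A function on $X$ is a pair of functions. In A.1 and A.3, the symbols $w,p,\tau,P,K,T$ denote the corresponding pairs, acting componentwise. Thus $\tau$ and $P$ have mass $1$ on each component, and $W$ is zero across components.

Let $\mathcal B\subset C(X,\mathbb C)$ be the closed linear span of the pairs $(t_0,t_0')$, where $t$ ranges over the features. It is a unital algebra, stable under complex conjugation and under $T$, and

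$$b(x_*)=b(x_*')\qquad\text{for all }b\in\mathcal B.\tag{1}$$

Let $\Sigma$ be the $\sigma$-algebra generated by $\mathcal B$ and the null sets. By Stone-Weierstrass, $\mathcal B$ contains all continuous functions of the features, so it is dense in $L^1(\Sigma,P)$. We also use the following notation.

- $R=R_1\times R_2$ is the algebra of trigonometric polynomials on $X$, and $B=\mathcal B\cap R$.
- $E$ is the conditional expectation onto $\Sigma$ for the measure $\tau$.
- For an eigenvalue $\lambda$ of $K$, the projection $\Pi_\lambda$ keeps the frequencies in $L_\lambda=\{\hat w=\lambda\}$ on $X_1$ and in $L'_\lambda=\{\hat w'=\lambda\}$ on $X_2$. We set $u_\lambda=(u_{L_\lambda},u_{L'_\lambda})$.

By nondegeneracy, each $\Pi_\lambda$ has finite rank and $R$ is the algebraic direct sum of their ranges.

### A.1 Reduction to trigonometric polynomials

**Lemma 1.** *The following hold.*

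1. *$E(R)=B$, and $B$ is dense in $L^2(\Sigma,\tau)$.*
2. *$u_\lambda\in B$ and $\Pi_\lambda p\in B$ for every $\lambda$.*
3. *$\int_{X_1}b\,d\tau=\int_{X_2}b\,d\tau$ for every $b\in B$.*

*Proof.* The operator $T:L^1(P)\to C(X)$ is bounded, so it maps $L^1(\Sigma,P)$ into $\mathcal B$. It is injective, as one sees on the Fourier coefficients of $K(pf)$.

Let $E_P$ be the conditional expectation onto $\Sigma$ for the measure $P$. For $f\in L^1(P)$ and $b\in\mathcal B$, the symmetry of $W$ gives

$$\int b\,Tf\,dP=\int(Tb)f\,dP=\int(Tb)E_Pf\,dP=\int b\,TE_Pf\,dP.$$

Since $TE_Pf\in\mathcal B$, we obtain

$$E_PT=TE_P.\tag{2}$$

*The components are balanced.* Let $m=E_P1_{X_1}$. Applying (2) to the identity $T1_{X_1}=1_{X_1}\,T1$ gives $Tm=m\,T1$. Hence

$$\iint W(x,z)\big(m(x)-m(z)\big)^2dP(x)dP(z)=2\int m^2\,T1\,dP-2\int m\,Tm\,dP=0.$$

On each torus, the periods of $m$ therefore form a closed subgroup of positive measure. This subgroup is the whole torus, so $m$ is constant on each component.

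If the two constants were different, $1_{X_1}$ would be $\Sigma$-measurable. Then $T1_{X_1}$ would lie in $\mathcal B$, while being positive at $x_*$ and zero at $x_*'$. This contradicts (1). Since $\int m\,dP=1$, we conclude that $m=1/2$, which gives

$$\int_{X_1}f\,dP=\int_{X_2}f\,dP\qquad\text{for all }f\in L^1(\Sigma,P).\tag{3}$$

*The density is measurable.* The function $1/p$ lies in $L^1(P)$, and $T(1/p)=K1$ equals a constant $c_s>0$ on $X_s$. By (2) and $m=1/2$,

$$TE_P(1/p)=c,\qquad c=(c_1+c_2)/2.$$

Injectivity of $T$ gives $E_P(1/p)=c/(c_sp)$ on $X_s$. Now (3) forces $c_1=c_2=c$. Thus $E_P(1/p)=1/p$, and $p$ is $\Sigma$-measurable.

*Conclusion.* If $f\in L^2(\Sigma,\tau)$, then $f/p\in L^1(\Sigma,P)$. Statement 3 follows from (3), and moreover $Kf=T(f/p)\in\mathcal B$.

The closed subspace $L^2(\Sigma,\tau)$ is thus invariant under the self-adjoint operator $K$. So $E$ commutes with $K$ and with every $\Pi_\lambda$. For $f\in L^2(\Sigma,\tau)$ we get

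$$\Pi_\lambda f=\lambda^{-1}K\Pi_\lambda f\in B,$$

and statement 1 follows.

The function $w$ is $\Sigma$-measurable. This is immediate for one-hop filtering. For two-hop filtering, $Tw\in\mathcal B$ and (2) give $TE_Pw=Tw$, so $E_Pw=w$. Statement 2 now follows from $\Pi_\lambda w=\lambda u_\lambda$ and $\Pi_\lambda T1=\lambda\Pi_\lambda p$. ∎

Applying statement 3 to $|b|^2$ shows that both restriction maps $B\to R_s$ are injective. In particular, $B$ is an integral domain.

### A.2 Proof of Proposition 1

In this subsection we use the variable $z=ix$, extended to $\mathbb C^d$, so that $u_L(z)=\sum_{k\in L}e^{\langle k,z\rangle}$.

**Lemma 2.** *Let $V=\sum_{j\in J}e^{\langle j,z\rangle}\langle v_j,\partial_z\rangle$, where $J\subset\mathbb Z^d$ is finite and nonempty and $v_j\in\mathbb C^d\setminus\{0\}$. There is a constant $C$ such that every finite $L\subset\mathbb Z^d$ with $Vu_L=0$ satisfies*

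$$\mathrm{conv}(L)\subset\bigcup_{j\in J}\{k\in\mathbb R^d:|\langle v_j,k\rangle|\le C\}.$$

*Proof.* We argue by induction on $|J|$, and assume that $L$ is nonempty. The equation reads

$$\sum_{j\in J,\;k\in L}\langle v_j,k\rangle\,e^{\langle j+k,z\rangle}=0.\tag{4}$$

Let $S$ be the real span of $J-J$. No constant below depends on $L$.

*Case 1: some $\xi\in S\setminus\{0\}$ satisfies $\langle v_j,\xi\rangle=0$ for all $j$.* Given $k\in\mathrm{conv}(L)$, let $k^*$ be the last point of $\mathrm{conv}(L)$ on the ray $k+\mathbb R_{\ge0}\xi$. The polytope is defined by finitely many linear inequalities. One of them, say $\langle\ell,\cdot\rangle\le c$, is tight at $k^*$ and satisfies $\langle\ell,\xi\rangle>0$.

Let $J_\ell\subset J$ and $L_\ell\subset L$ be the subsets where $\langle\ell,\cdot\rangle$ is maximal. Keeping the terms of highest $\ell$-weight in (4) shows that (4) also holds for $(J_\ell,L_\ell)$. Since $\xi\in S$, the function $\langle\ell,\cdot\rangle$ is not constant on $J$, so $J_\ell\ne J$.

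We have $k^*\in\mathrm{conv}(L_\ell)$. By induction, $|\langle v_j,k\rangle|=|\langle v_j,k^*\rangle|\le C$ for some $j$, where $C$ is the largest of the constants attached to the nonempty proper subsets of $J$.

*Case 2: there is no such $\xi$.* This includes the base case $|J|=1$. We prove that $|\langle v_j,k\rangle|\le C$ for **all** $j\in J$ and $k\in L$, which implies the claim by convexity. Equation (4) splits along the cosets of $S$, so we may assume that $L$ lies in one coset. Put

$$h(s)=\max_{k\in L}\langle k,s\rangle,\qquad\mathcal V=\{\pm\mathrm{Re}\,v_j,\ \pm\mathrm{Im}\,v_j:j\in J\},\qquad\kappa=\max_{v\in\mathcal V}h(v).$$

We must bound $\kappa$. By assumption, $\max_{v\in\mathcal V}\langle v,\cdot\rangle$ is a norm on $S$. Hence

$$\mathrm{diam}(L)\le C_1\kappa,\qquad|L|\le(1+C_1\kappa)^d.\tag{5}$$

Write $z=s+i\theta$ and $\varphi=\log|u_L|$. The triangle inequality gives $\varphi\le h(s)+\log|L|$.

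For a lower bound, consider the Ronkin function $s\mapsto\int\varphi(s+i\theta)\,d\tau(\theta)$. It is convex, because $\varphi$ is plurisubharmonic [15]. It equals $\langle k,s\rangle$ on the open set where $e^{\langle k,s\rangle}$ exceeds the sum of the moduli of the other terms, and this set is nonempty for each vertex $k$ of $\mathrm{conv}(L)$. By convexity, the Ronkin function is at least $h$ everywhere. The two bounds together give

$$\int|\varphi(s+i\theta)-h(s)|\,d\tau(\theta)\le2\log|L|\qquad\text{for all }s.\tag{6}$$

We have $V\log(|u_L|^2+\varepsilon)=\overline{u_L}\,Vu_L/(|u_L|^2+\varepsilon)=0$. Letting $\varepsilon\to0$ shows that $V\varphi=0$ as a distribution. Consequently,

$$V(h-\varphi)=\frac12\sum_{j\in J}e^{\langle j,z\rangle}\langle v_j,\nabla h(s)\rangle.$$

Fix a smooth, even probability density $\chi$ supported in the unit ball, and put $\tilde h=h*\chi$. Test the last identity against $e^{-\langle j,z\rangle}\chi(s_0-s)$. On the right, integration in $\theta$ keeps only the term $j$. On the left, we integrate by parts and use (6). This gives

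$$|\langle v_j,\nabla\tilde h(s_0)\rangle|\le C(s_0)\log|L|,$$

where $C(s_0)$ is bounded on bounded sets. As $\tilde h$ is real, the same bound holds with any $v\in\mathcal V$ in place of $v_j$.

For $k_0\in L$, the function $h-\langle k_0,\cdot\rangle$ is $\mathrm{diam}(L)$-Lipschitz. Convolution with $\chi$ fixes linear functions, so $|\tilde h-h|\le\mathrm{diam}(L)$. Choose $v\in\mathcal V$ with $h(v)=\kappa$, set $r=2C_1+1$, and integrate the derivative of $\tilde h$ from $0$ to $rv$:

$$r\kappa=h(rv)-h(0)\le2C_1\kappa+C_2\log|L|.$$

With (5), this yields $\kappa\le C_2\,d\log(1+C_1\kappa)$. So $\kappa$ is bounded. ∎

*Proof of Proposition 1.* Suppose that no $d$ of the $u_L$ are algebraically independent. By the Jacobian criterion, their gradients have rank less than $d$ over the fraction field of the trigonometric polynomials. Clearing denominators in a vector that annihilates all these gradients gives a field $V$ as in Lemma 2, with $Vu_L=0$ for every $L$.

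The sets $L$ cover $\mathbb Z^d$, so finitely many slabs cover $\mathbb Z^d$. This is impossible, because each slab contains only $O(n^{d-1})$ points of $\{-n,\dots,n\}^d$. ∎

The image of $B$ in $R_1$ contains all the $u_{L_\lambda}$, so $B$ has transcendence degree $d$. By the same argument in $R_2$, it has transcendence degree $d'$. **Hence $d=d'$.**

### A.3 The remaining ambiguity is affine

**A finite map.** Let $F,F_1,F_2$ be the fraction fields of $B,R_1,R_2$. By A.2, each $F_s$ is a finite extension of $F$, and $R\otimes_BF=F_1\times F_2$. The projection $E:R\to B$ is $B$-linear, which has three consequences.

First, $B$ is noetherian. Indeed, $R$ is noetherian and $E(IR)=I$ for every ideal $I$ of $B$.

Second, $R$ is a finite $B$-module. Choose an $F$-basis $f_1,\dots,f_N\in R$ of $F_1\times F_2$, and consider the $B$-linear map

$$R\to B^N,\qquad f\mapsto\big(E(ff_i)\big)_i.$$

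If $f$ is in its kernel, expressing $\bar f$ in the basis and clearing denominators gives $E(|f|^2)=0$, so $f=0$. Thus $R$ embeds in $B^N$ and is finite. By the Artin-Tate lemma, $B$ is then a finitely generated algebra.

Third, $B$ is integrally closed. If $f=a/b\in F$ is integral over $B$, then $f\in R$, because $R_1$ and $R_2$ are integrally closed. Applying $E$ to $bf=a$ gives $f=Ef\in B$.

Let $X_{\mathbb C}$ consist of two copies of $\mathbb C^d/2\pi\mathbb Z^d$, identified with $(\mathbb C^*)^d$ through the coordinates $e^{ix_j}$. Choose real-valued generators of $B$. They define a finite, hence proper, morphism

$$\pi:X_{\mathbb C}\to Y$$

onto a normal irreducible affine variety, and $\pi$ commutes with complex conjugation. By Lemma 1, the restriction of $\pi$ to $X$ generates $\Sigma$ up to null sets.

**Two formulas for $E$.** Extend $E$ to an $F$-linear form on $F_1\times F_2$. The trace form is nondegenerate, so $Ef=\mathrm{Tr}(qf)$ for some rational function $q\in F_1\times F_2$. Choose a real-valued $\delta\in B\setminus\{0\}$ such that, on $\{\delta\ne0\}$, the variety $Y$ is smooth, $\pi$ is an unramified covering and $q$ is regular. On this set,

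$$Ef(x)=\sum_{z\in X_{\mathbb C}:\ \pi(z)=\pi(x)}q(z)f(z).\tag{7}$$

For two points $x,z$ of such a fiber, there is a unique germ of a biholomorphism $\psi$ with $\psi(x)=z$ and $\pi\circ\psi=\pi$. We call it a **branch**, and we write $D\psi$ for its derivative in the coordinates of $\mathbb C^d/2\pi\mathbb Z^d$. Branches continue analytically along paths in $\{\delta\neq0\}$, and their coordinates $e^{i\psi_j}$ are algebraic functions of the $e^{ix_j}$.

If $x,z\in X$, then $\psi$ commutes with conjugation by uniqueness, so it maps real points to real points. We then call it a **real branch**.

The set $X^\circ=X\cap\{\delta\ne0\}$ has full measure. For a small neighborhood $U\subset X$ of $x\in X^\circ$, the set $X\cap\pi^{-1}(\pi(U))$ is the disjoint union of the sets $\psi(U)$ over the real branches at $x$. The change of variables formula therefore gives

$$Ef(x)=\frac{\sum_{\psi\text{ real}}|\det D\psi(x)|\,f(\psi(x))}{\sum_{\psi\text{ real}}|\det D\psi(x)|}.\tag{8}$$

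For $f\in R$ both sides are continuous, so (8) holds at every point of $X^\circ$. Elements of $R$ take arbitrary values on a finite subset of $X_{\mathbb C}$, so the weights in (7) and (8) agree. The identity is one of the real branches, and we obtain

$$\frac1{q(x)}=\sum_{\psi\text{ real}}|\det D\psi(x)|,\qquad q(\psi(x))=|\det D\psi(x)|\,q(x)\quad\text{for each real }\psi.\tag{9}$$

**Lemma 3.** *Every real branch is affine.*

*Proof.* Compactify the source component $(\mathbb C^*)^d$ to $(\mathbb P^1)^d$. We first describe an arbitrary analytic continuation of a branch near a general point of an irreducible hypersurface $H\subset(\mathbb P^1)^d$.

*(a) $H$ lies at infinity.* Take $\sigma=e^{\pm ix_l}$ as a local equation of $H$, and let $v$ denote the other coordinates $x_j$. Near a general point of $H$, each algebraic function $e^{i\psi_j}$ has a Puiseux form

$$e^{i\psi_j}=\sigma^{a_j}\,\omega_j(\sigma^{1/n},v),$$

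with $a_j\in\mathbb Q$ and $\omega_j$ holomorphic and nonvanishing. The derivatives with respect to $x$ are $\pm i\sigma\partial_\sigma$ and $\partial_v$. Taking logarithms shows that $D\psi$ is bounded.

*(b) $H$ meets $(\mathbb C^*)^d$.* Since $\pi$ is finite, the image of $H$ is a hypersurface of $Y$. Since $Y$ is normal, it is smooth at a general point of this hypersurface. Choose a small polydisc around such a point, in which the hypersurface is a coordinate hyperplane and $\pi$ is unramified elsewhere.

Each component of the preimage of the polydisc is a cyclic cover, given by $(\sigma,v)\mapsto(\sigma^e,v)$ in suitable holomorphic coordinates. Let $e$ and $e'$ be the exponents at the source and at the target of $\psi$. The equation $\pi\circ\psi=\pi$ says that, in these coordinates,

$$\psi(\sigma,v)=(\sigma^{e/e'},v)$$

for some determination of the power. Therefore $|\det D\psi|\asymp|\sigma|^{e/e'-1}$. The exponent is strictly greater than $-1$. If it is zero, then $e=e'$ and $D\psi$ is bounded.

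*The determinant is constant.* Near a point of $X^\circ$, the first identity in (9) reads

$$1/q=\sum_\psi\pm\det D\psi$$

with fixed signs. This identity is holomorphic, so it persists under analytic continuation. By (a) and (b), the rational function $1/q$ has order strictly greater than $-1$ along every hypersurface. That order is an integer, so $1/q$ has no poles on $(\mathbb P^1)^d$ and is constant. This holds on both components. The second identity in (9) now shows that $\det D\psi$ is a nonzero constant for every real branch.

*The derivative is constant.* Every continuation of a real branch has the same constant determinant, so the exponent in (b) is always zero. All determinations of $D\psi$ are therefore bounded near a general point of every hypersurface.

Each entry of $D\psi$ is an algebraic function. The coefficients of its monic minimal polynomial are symmetric functions of its determinations, so they are rational functions without poles, hence constants. Thus $D\psi$ is constant. ∎

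### A.4 End of the proof

By statement 3 of Lemma 1, the images under $\pi$ of the uniform measures on $X_1$ and $X_2$ have the same moments. They are compactly supported, so they coincide, and their supports $\pi(X_1)$ and $\pi(X_2)$ are equal. In particular, there is a real branch from $X_1$ to $X_2$.

By Lemma 3, this branch has the form $\psi(x)=Mx+b$ with $M$ real and invertible. Since $u_\lambda\in B$, the identity theorem gives

$$\sum_{k\in L_\lambda}e^{i\langle k,x\rangle}=\sum_{k\in L'_\lambda}e^{i\langle k,b\rangle}e^{i\langle M^\top k,x\rangle}\qquad\text{for all }x\in\mathbb R^d.$$

Hence $M^\top L'_\lambda=L_\lambda$, and $e^{i\langle k,b\rangle}=1$ for all $k\in L_\lambda'$. Both families of level sets cover $\mathbb Z^d$, so $M\in GL_d(\mathbb Z)$ and $b=0$ in $\mathbb T^d$.

The relation $M^\top L'_\lambda=L_\lambda$ gives $w'\circ M=w$. Since $\Pi_\lambda p\in B$ for every $\lambda$, the densities $p'\circ M$ and $p$ have the same Fourier coefficients. So $M$ is an isomorphism, and it matches the identifiers.

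It remains to match $x_*$ with $x_*'$. Identify $X_2$ with $X_1$ through $M$, and let $G$ be the finite group of automorphisms of the model that fix $0$. The argument just given applies to a real branch between any two components, equal or not. So every real branch is an element of $G$.

If $f\in R_1$ is $G$-invariant, (8) gives $E(f,f)=(f,f)$. Then $(f,f)\in B$, and $f(x_*)=f(x_*')$ by (1). Invariant trigonometric polynomials separate the orbits of a finite group, so some element of $G$ maps $x_*$ to $x_*'$. Composing it with $M$ proves Theorem 1. ∎

## B Approximation power: invariant case

### B.1 From features to networks

The following lemma is a standard use of the universality of MLPs; compare [3, 10].

**Lemma 4.** *Uniformly over all models and points, one can approximate:*

- *any polynomial in finitely many $t_y(x)$, by inner networks $\Phi_{W,P}(\eta_y)(x)$;*
- *any polynomial in finitely many $\int t_y(x)\,dP(y)$, by equivariant c-SGNNs;*
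- *any polynomial in finitely many $I_t=\iint t_y(x)\,dP(x)dP(y)$, by invariant c-SGNNs.*

*Proof.* List the required features and their subexpressions, starting with $1$ and $\eta$. Order them so that each new one is a product of earlier ones or the image of an earlier one under $T$.

Suppose that affine combinations of the channels $f$ of a layer approximate the first $m$ expressions. The operator $T$ is linear, with norm at most $1$ for the supremum norm. So the first $m+1$ expressions are approximated by continuous functions of $(f,Tf)$, where we include a constant channel in $f$. The values of $(f,Tf)$ lie in a bounded set that does not depend on the model.

By the universal approximation theorem [16], these continuous functions are approximated by linear combinations of the channels of one more layer, with filters of order one. Induction and the final MLP give the first claim. Averaging does not increase uniform errors, so an outer network with filters of order zero gives the other two. ∎

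We use Stone-Weierstrass in the following form. On a compact space, the closure of a unital algebra of continuous real functions consists of all continuous functions that agree on every pair of points that the algebra does not separate.

### B.2 Proof of Theorem 2

Isomorphic models give equal outputs. Conversely, suppose that all invariant c-SGNNs agree on two nondegenerate models. By Lemma 4, all the numbers $I_t$ agree.

Features are closed under products, so the $I_t$ include all the moments of $\Theta(x,y)$ under $P\otimes P$. The two laws on $[0,1]^{\mathbb N}$ therefore coincide. Since $\Theta$ is continuous and $P$ has full support, the support of each law is the image of the corresponding feature map. Hence $\Theta(x,y)=\Theta'(x',y')$ for some points, and Theorem 1 provides an isomorphism.

For density, note that

$$\|Tf-T'f'\|_\infty\le\|f\|_\infty\big(\|w-w'\|_\infty+\|p-p'\|_{L^1}\big)+\|f-f'\|_\infty.$$

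So the $I_t$ and all c-SGNNs are continuous on $\mathcal M$. The polynomials in the $I_t$ form a unital algebra that separates exactly the non-isomorphic models. Stone-Weierstrass and Lemma 4 conclude the proof. ∎

### B.3 Proof of Proposition 2

Identify $\mathbb Z_4^2$ with the subgroup $\Gamma=\frac\pi2\mathbb Z^2/2\pi\mathbb Z^2$ of $\mathbb T^2$. The rook's graph and the Shrikhande graph are its Cayley graphs with connection sets

$$S=\{(a,0),(0,a):a\ne0\},\qquad S'=\{\pm(1,0),\pm(0,1),\pm(1,1)\}.$$

Both are strongly regular with parameters $(16,6,2,2)$ and eigenvalues $6,2,-2$. The first contains a $4$-clique. The second does not, since its neighborhoods are $6$-cycles.

Let $\beta(x)=(1-2|x_1|)_+(1-2|x_2|)_+$, viewed as a function on $\mathbb T^2$. Its Fourier coefficients are proportional to $\prod_i\big(\sin(k_i/4)/(k_i/4)\big)^2$, so none of them vanishes. Define

$$w=\sum_{s\in S}\beta(\cdot-s),\qquad w'=\sum_{s\in S'}\beta(\cdot-s).$$

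In each sum the summands have disjoint supports, so both kernels take values in $[0,1]$. Each of their Fourier coefficients is $\hat\beta(k)$ times an eigenvalue of the corresponding graph, and is therefore nonzero.

Let $P$ be uniform on $\Gamma+Q$, where $Q=[-\frac18,\frac18]^2$. For $\gamma,\gamma'\in\Gamma$ and $u,u'\in Q$,

$$W(\gamma+u,\gamma'+u')=1_{\{\gamma-\gamma'\in S\}}\,\beta(u-u'),$$

and likewise for $W'$. Four given nodes thus form a clique with positive probability in the first model, and with probability zero in the second.

Only values on the support of $P$ affect an invariant c-SGNN. Put the identifier at $\gamma'+u'$. We claim that each inner channel, evaluated at $\gamma+u$, depends only on $u$, $u'$ and on whether $\gamma,\gamma'$ are equal, adjacent or neither, through the same function in both models.

This holds for the one-hop input, and it is preserved by pointwise operations. It is also preserved by $T$: the number of neighbors of $\gamma$ in a given relation to $\gamma'$ depends only on the relation between $\gamma$ and $\gamma'$ and on the parameters $(16,6,2,2)$. This proves the claim, also for the two-hop input.

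Averaging over the identifier gives the same function of $u$ in both models. Both graphs are $6$-regular, so the outer layers and the final output agree as well.

Finally, the models with density $(1-\varepsilon)p+\varepsilon$ are nondegenerate. The linear part of an isomorphism between them would preserve $\Gamma$ and map $\{w=1\}=S$ onto $\{w'=1\}=S'$. It would then be an isomorphism between the two Cayley graphs, which does not exist. By Theorem 2, some c-SGNN separates the models. ∎

## C Approximation power: equivariant case

*Proof of Theorem 3.* In both statements, the network outputs are continuous and invariant by construction.

By Theorem 1, the polynomials in the $t_y(x)$ separate the orbits of $\mathrm{Aut}(w,p)$ on $\mathbb T^d\times\mathbb T^d$. Stone-Weierstrass and Lemma 4 give the second statement.

For the first, suppose that $\int t_y(x)\,dP(y)=\int t_y(x')\,dP(y)$ for every feature $t$. Then $\Theta(x,y)$ and $\Theta(x',y)$ have the same moments when $y\sim P$. Their laws coincide, and so do their supports $\Theta(x,\mathbb T^d)$ and $\Theta(x',\mathbb T^d)$. Thus $\Theta(x,y)=\Theta(x',y')$ for some $y,y'$, and Theorem 1 gives an automorphism mapping $x$ to $x'$.

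The functions $x\mapsto\int t_y(x)\,dP(y)$ therefore separate the orbits of $\mathrm{Aut}(w,p)$ on $\mathbb T^d$. Stone-Weierstrass and Lemma 4 conclude the proof. ∎
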